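\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathsf{G}}
\newcommand{\CG}{\overline{\mathsf{G}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Had}{\mathbf{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Cliques, Cocliques, and Shannon Capacity of Regular Graphs with Four Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly regular graph $\G$ on $n$ vertices satisfies $\theta(\G)\,\theta(\CG)=n$, where $\theta$ is the Lov\'{a}sz function. Hence the product of its independence and clique numbers is at most $n$, and so is the product of the Shannon capacities of $\G$ and $\CG$. This paper determines, up to a factor of order $(\log n)^{3/2}$, how large these two products can be when one more eigenvalue is allowed. For connected regular graphs with four distinct eigenvalues, both are shown to be at most $\sqrt{3}\,n^{3/2}$, and an explicit infinite family is constructed in which both are at least $\frac1{32}(n/\log_2 n)^{3/2}$. The largest growth exponent for connected regular graphs with three, four, and five distinct eigenvalues is thus $1$, $\frac32$, and $2$, respectively. The construction yields cospectral graphs whose Shannon capacities, and those of their complements, are determined exactly. Among these graphs, $\theta(\CG)$ takes every integer value between its known spectral lower bound and one quarter of its known spectral upper bound. Whether $\theta(\G)\,\theta(\CG)$ itself is $O(n^{3/2})$ for four eigenvalues is left open.
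\end{abstract}

\section{Introduction}
\label{sec: intro}

The Lov\'{a}sz $\theta$-function \cite{Lovasz79} bounds the Shannon capacity $\Theta(\G)$ \cite{Shannon56} from above, and the independence number $\alpha(\G)$ bounds it from below. Applying this to a graph and to its complement gives
\begin{equation}
\label{eq: chain}
\alpha(\G)\,\omega(\G) \leq \Theta(\G)\,\Theta(\CG) \leq \theta(\G)\,\theta(\CG),
\end{equation}
where $\omega(\G)$ is the clique number. For sufficiently regular graphs on $n$ vertices,
\begin{equation}
\label{eq: identity}
\theta(\G)\,\theta(\CG) = n,
\end{equation}
which strengthens the clique--coclique bound $\alpha(\G)\,\omega(\G)\leq n$ of Delsarte \cite{Delsarte73}. Lov\'{a}sz proved \eqref{eq: identity} for vertex-transitive graphs. It was extended by de Carli Silva, Coutinho, Godsil and Roberson \cite{CCGR19} to 1-walk-regular graphs and to graphs in homogeneous coherent configurations.

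Sason \cite[Proposition~1 and Corollary~1]{Sason23} placed $\theta(\G)$ and $\theta(\CG)$, for regular graphs, between explicit functions of the extreme eigenvalues, and showed that these bounds meet for strongly regular graphs. This gives \eqref{eq: identity} together with a closed formula for $\theta$, from which he derived exact capacities and bounds on chromatic numbers of strong products.

The connected strongly regular graphs are the connected regular graphs with three distinct eigenvalues, so it is natural to ask how much of \cite{Sason23} survives with four. This class was studied systematically by van Dam \cite{vanDam95}, and recent constructions appear in \cite{GeK25,vanDamGK26}. Its members are still highly structured; for instance, all of them are walk-regular. It is known that cospectral graphs, even regular ones, can have different values of $\theta$ \cite[Theorem~4.19]{Sason24}, \cite{Sason26}. We are not aware, however, of an earlier superlinear lower bound, or a subquadratic upper bound, on the largest value of $\alpha(\G)\,\omega(\G)$ for four eigenvalues.

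The following results are proved here (all logarithms are to base~2).
\begin{enumerate}[(1)]
\item Every connected regular graph with four distinct eigenvalues satisfies $\Theta(\G)\,\Theta(\CG)\leq\sqrt3\,n^{3/2}$ (Proposition~\ref{prop: upper}).
\item For infinitely many $n$, there is such a graph with $\alpha(\G)\,\omega(\G)\geq\frac1{32}(n/\log n)^{3/2}$. The exponent $\frac32$ is therefore exact for the first two products in \eqref{eq: chain} (Proposition~\ref{prop: main} and Corollaries~\ref{cor: lower} and~\ref{cor: exponents}).
\item For the spectra of these graphs, the lower bound on $\theta(\CG)$ in \cite{Sason23} is the best possible spectral bound, and the upper bound is the best possible up to a factor of~4. The ratio of the two bounds is nevertheless $n^{1/2-o(1)}$ (Corollary~\ref{cor: spectral}).
\item Walk-regularity does not explain the exponent $\frac32$. For infinitely many $n$, there is a connected walk-regular graph whose independence and clique numbers are both at least $n/(2\log n)$ (Proposition~\ref{prop: walk}).
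\end{enumerate}

Section~\ref{sec: prelim} collects the known facts that are needed. The results are stated and discussed in Section~\ref{sec: results}, and their proofs are deferred to Section~\ref{sec: proofs}.

\section{Preliminaries}
\label{sec: prelim}

All graphs are finite, simple, and undirected. The chromatic number is denoted by $\chi$, and the identity and all-ones matrices by $\I$ and $\J$. In a strong product $\G_1\boxtimes\cdots\boxtimes\G_r$, two distinct $r$-tuples are adjacent if their entries are equal or adjacent in every coordinate. The Shannon capacity is $\Theta(\G)=\sup_r \alpha(\G^{\boxtimes r})^{1/r}$.

Let $\G$ be $d$-regular of order $n$, with adjacency matrix $\A$ and eigenvalues $d=\lambda_1\geq\lambda_2\geq\ldots\geq\lambda_n$. The numbers $\lambda_2,\ldots,\lambda_n$ are its \emph{restricted eigenvalues}. They are the eigenvalues of $\A$ on the orthogonal complement of the all-ones vector, and the restricted eigenvalues of $\CG$ are $-1-\lambda_n,\ldots,-1-\lambda_2$. The graph is connected if and only if $\lambda_2<d$, and $\lambda_n\leq-1$ if it has an edge. Taking the traces of $\A$ and $\A^2$ gives
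\begin{equation}
\label{eq: traces}
\sum_{i=2}^n\lambda_i=-d, \qquad \sum_{i=2}^n\lambda_i^2=d\,(n-d).
\end{equation}

A graph is \emph{walk-regular} if every power of $\A$ has a constant diagonal. This holds for a connected regular graph with four distinct eigenvalues, since every power of $\A$ then lies in the span of $\I,\A,\A^2$ and $\J$ \cite{vanDam95}.

The Lov\'{a}sz function $\theta(\G)$ is the maximum of $\tr(\J\mathbf{X})$ over all positive semidefinite matrices $\mathbf{X}$ of trace~1 that vanish on the edges of $\G$. The following results are used.
\begin{enumerate}[(a)]
\item \cite{Lovasz79}: For every graph,
\begin{equation}
\label{eq: sandwich}
\alpha(\G)\leq\Theta(\G)\leq\theta(\G), \qquad
\omega(\G)\leq\Theta(\CG)\leq\theta(\CG)\leq\chi(\G).
\end{equation}
In particular, $\theta(\CG)\leq d+1$ if $\G$ is $d$-regular.
\item \cite[Theorem~9]{Lovasz79}, \cite[Proposition~1]{Sason23}: If $\G$ is $d$-regular and neither complete nor empty, then
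\begin{equation}
\label{eq: ratio}
\theta(\G)\leq\frac{n\,|\lambda_n|}{d+|\lambda_n|},
\end{equation}
and
\begin{equation}
\label{eq: two-sided}
1-\frac{d}{\lambda_n}\leq\theta(\CG)\leq\frac{n\,(1+\lambda_2)}{n-d+\lambda_2}.
\end{equation}
For strongly regular graphs, these three inequalities are equalities, so \eqref{eq: identity} holds.
\item Haemers' rank bound \cite{Haemers78,Haemers79}: Let $\mathbf{M}$ be a real matrix indexed by the vertices of $\G$, whose diagonal entries are nonzero, and with $\mathbf{M}_{u,v}=0$ for all distinct non-adjacent $u,v$. Then
\begin{equation}
\label{eq: Haemers}
\Theta(\G)\leq\rank\mathbf{M}.
\end{equation}
\end{enumerate}

Let $\cT$ be a set of $t$ elements, one of which is denoted by $0$. In this paper, a \emph{Hadamard matrix on $\cT$} is a matrix $\Had\in\{\pm1\}^{\cT\times\cT}$ with $\Had^{\mathrm T}\Had=t\,\I$ whose column $0$ consists of ones. Each of its other columns has $t/2$ entries of each sign. If $\cT$ is a vector space over $\F_2$ with a non-degenerate symmetric bilinear form, an example is the \emph{Sylvester matrix}
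\begin{equation}
\label{eq: Sylvester}
\Had(x,c)=(-1)^{\langle x,c\rangle}, \qquad x,c\in\cT.
\end{equation}
This matrix is symmetric. For a nonzero binary vector $y$, we write $\ell(y)$ for the position of its first nonzero coordinate.

\section{Results, Discussions and Examples}
\label{sec: results}

\subsection{An upper bound for four eigenvalues}
\label{subsec: upper}

The ratio bound \eqref{eq: ratio} is weak when the extreme eigenvalues are large in absolute value. In that case their multiplicities are small, which makes the rank bound strong. The first result balances these two effects.

\begin{proposition}
\label{prop: upper}
Let $\G$ be a connected regular graph of order $n$ with exactly four distinct eigenvalues. Then
\begin{equation}
\label{eq: upper}
\alpha(\G)\,\omega(\G)\leq\Theta(\G)\,\Theta(\CG)\leq\sqrt3\;n^{3/2}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{proof: upper}.
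\end{IEEEproof}

\begin{example}
\label{ex: five}
No subquadratic bound holds for five eigenvalues. For $m\geq2$, let $\G$ be the complement of the disjoint union of $\mathsf{K}_{m+1}$ and $\mathsf{K}_{m,m}$. It is connected and $2m$-regular on $n=3m+1$ vertices, and its distinct eigenvalues are $2m$, $m-1$, $0$, $-1$, $-m-1$. Since $\alpha(\G)=\omega(\G)=m+1$, their product exceeds $n^2/9$.
\end{example}

\subsection{A construction that attains the exponent}
\label{subsec: construction}

The next operation changes the cliques of a graph while keeping its spectrum fixed.

\begin{definition}
\label{def: lift}
Let $\cP$ be a finite set, and let $\kappa$ assign a color $\kappa(u,v)=\kappa(v,u)\in\cT$ to each pair of distinct points of $\cP$. For each $v\in\cP$, let $\Had_v$ be a Hadamard matrix on $\cT$. The resulting \emph{Hadamard lift} of $\kappa$ is the graph on $\cP\times\cT$ in which $(u,x)$ and $(v,x')$ are adjacent if and only if
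\begin{equation}
\label{eq: adjacency}
u\neq v \quad\text{and}\quad \Had_u(x,c)\neq\Had_v(x',c), \quad\text{where } c=\kappa(u,v).
\end{equation}
The sets $\{v\}\times\cT$ are called \emph{cells}, and the row $\Had_v(x,\cdot)$ is called the \emph{label} of the vertex $(v,x)$.
\end{definition}

By \eqref{eq: adjacency}, each cell is an independent set, and so is each set of vertices with a common label.

\begin{proposition}
\label{prop: lift}
Let $\A_c$ be the adjacency matrix of the graph on $\cP$ formed by the pairs of color $c$, and let $\B=\sum_{c\neq0}\A_c$. The adjacency matrix of every Hadamard lift of $\kappa$ is orthogonally similar to
\begin{equation}
\label{eq: direct sum}
\tfrac t2\,\B\;\oplus\;\bigoplus_{c\neq0}\bigl(-\tfrac t2\,\A_c\bigr).
\end{equation}
If $\B$ has constant row sums, then the lift is regular.
\end{proposition}
\begin{IEEEproof}
See Section~\ref{proof: lift}.
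\end{IEEEproof}

For the main result, the pairs of points of an affine plane are colored according to their slopes, so that all the summands in \eqref{eq: direct sum} have four distinct eigenvalues in total. A row of ones that is common to all the Hadamard matrices gives a large coclique. A second row is then chosen separately at points of a parabola, so as to form a large clique.

A pair $(t,q)$ of powers of~2 is called \emph{admissible} if
\begin{equation}
\label{eq: admissible}
t\geq8, \qquad 4t\leq q\leq t\cdot2^{t/4+1}.
\end{equation}

\begin{proposition}
\label{prop: main}
Let $(t,q)$ be admissible. For every integer $k$ with $t\leq k\leq q/4$, there is a connected regular graph $\G_k$ on $n=tq^2$ vertices with the following properties.
\begin{enumerate}[(a)]
\item Its spectrum does not depend on $k$, and it consists of four distinct eigenvalues:
\begin{equation}
\label{eq: spectrum}
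\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cccc}
\text{eigenvalue} & \tfrac12(t-1)q(q-1) & \tfrac12 q & -\tfrac12(t-1)q & -\tfrac12 q(q-1)\\ \hline
\text{multiplicity} & 1 & (t-1)(q^2-1) & q^2-1 & t-1
\end{array}
\end{equation}
\item $\alpha(\G_k)=\Theta(\G_k)=\theta(\G_k)=q^2$.
\item $\omega(\G_k)=\Theta(\CG_k)=\theta(\CG_k)=\chi(\G_k)=k$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{proof: main}.
\end{IEEEproof}

\begin{example}
For $(t,q)=(8,64)$, the graphs have $32768$ vertices and the spectrum
\[
14112^{(1)},\quad 32^{(28665)},\quad (-224)^{(4095)},\quad (-2016)^{(7)}.
\]
Their independence number is $4096$, and their clique numbers are $8,9,\ldots,16$. Thus $\alpha(\G_{16})\,\omega(\G_{16})=2n$. For $(t,q)=(16,2^9)$ and $(32,2^{14})$, the largest products are $8n$ and $128n$, respectively.
\end{example}

\begin{remark}
Several ingredients of the construction are known. Joining cells through independently chosen affine designs is the idea of Wallis \cite{Wallis71}, Fon-Der-Flaass \cite{FDF02} and Muzychuk \cite{Muzychuk07}. Conjugation by a block-diagonal orthogonal matrix, as in Proposition~\ref{prop: lift}, underlies Godsil--McKay switching \cite{GodsilM82} and design switching \cite{IhringerS25}. For $k=t$, all the Hadamard matrices coincide, and the bipartite pieces of $\G_t$ come from Dillon's partial-spread difference sets \cite{Dillon74}. Nets and Hadamard matrices have also been combined to build mutually unbiased bases \cite{WocjanB05} and linked systems of symmetric designs \cite{Kodalen19}. The new step is to choose the coloring and the matrices so that a clique of size exponential in $t$ appears, while a coclique that attains \eqref{eq: ratio} is preserved.
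\end{remark}

Taking $t$ as small as \eqref{eq: admissible} permits gives the next two results.

\begin{corollary}
\label{cor: lower}
For every $N\geq2^{13}$, there is an admissible pair $(t,q)$ such that $n=tq^2$ satisfies $N/8<n\leq N$ and $t<4\log n$. The graph $\G=\G_{q/4}$ is connected and regular with four distinct eigenvalues, and
\begin{equation}
\label{eq: lower}
\alpha(\G)\,\omega(\G)=\Theta(\G)\,\Theta(\CG)=\theta(\G)\,\theta(\CG)
\geq\frac1{32}\Bigl(\frac{n}{\log n}\Bigr)^{3/2}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{proof: corollaries}.
\end{IEEEproof}

\begin{corollary}
\label{cor: exponents}
Let $M_r(N)$ be the maximum of $\alpha(\G)\,\omega(\G)$ over all connected regular graphs with at most $N$ vertices and at most $r$ distinct eigenvalues. Then
\begin{equation}
\lim_{N\to\infty}\frac{\log M_r(N)}{\log N}=
\begin{cases}
1 & \text{if } r=3,\\
3/2 & \text{if } r=4,\\
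2 & \text{if } r\geq5.
\end{cases}
\end{equation}
The same limits hold if $\alpha(\G)\,\omega(\G)$ is replaced by $\Theta(\G)\,\Theta(\CG)$.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{proof: corollaries}.
\end{IEEEproof}

\begin{remark}
We do not know whether the logarithmic factor in \eqref{eq: lower} can be removed. It cannot be removed by keeping $t$ bounded in this construction, since a Hadamard lift has at most $2^{t-1}$ distinct labels, and hence clique number at most $2^{t-1}$.
\end{remark}

\begin{remark}
The proof of Proposition~\ref{prop: upper} uses the rank bound, which is not an upper bound on $\theta$. We do not know whether $\theta(\G)\,\theta(\CG)=O(n^{3/2})$ for all connected regular graphs with four distinct eigenvalues.

This does hold if $\lambda_2$ or $\lambda_n$ has multiplicity $m=\Omega(n)$ among the restricted eigenvalues, as in \eqref{eq: spectrum}. Passing to the complement if necessary, let that eigenvalue be $\lambda_n$. Then \eqref{eq: ratio}, the bound $\theta(\CG)\leq d+1$, and \eqref{eq: traces} give $\theta(\G)\,\theta(\CG)\leq n|\lambda_n|\leq n^2/(2\sqrt m\,)$.
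\end{remark}

\subsection{Spectral bounds on the $\theta$-function, and strong products}
\label{subsec: spectral}

For three eigenvalues, the two bounds in \eqref{eq: two-sided} coincide. For four they can be far apart, and the next result shows that no further spectral information can close the gap.

The result also concerns the bound of \cite[Proposition~4]{Sason23}, by which the chromatic number of a strong product is at least the product of the ratios $n/\theta$ of its factors. For strongly regular factors, it is shown there to be at least as strong as the product of their clique numbers.

\begin{corollary}
\label{cor: spectral}
Let $(t,q)$ be admissible.
\begin{enumerate}[(a)]
\item For the spectrum \eqref{eq: spectrum}, the lower bound in \eqref{eq: two-sided} equals $t$, and the upper bound is smaller than $q$. Every integer in $[t,q/4]$ equals $\theta(\CG)$ for some graph $\G$ with this spectrum.
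\item For all integers $k_1,\ldots,k_r\in[t,q/4]$,
\begin{equation}
\chi(\G_{k_1}\boxtimes\cdots\boxtimes\G_{k_r})=\prod_{i=1}^r k_i,
\qquad\text{whereas}\qquad
\prod_{i=1}^r\frac{n}{\theta(\G_{k_i})}=t^r.
\end{equation}
\end{enumerate}
For the pairs in Corollary~\ref{cor: lower}, $t<4\log n$ and $q/4>\frac18\sqrt{n/\log n}$.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{proof: spectral}.
\end{IEEEproof}

\subsection{Walk-regular graphs}
\label{subsec: walk}

A walk-regular graph is \emph{1-walk-regular} if each power of $\A$ is also constant on the edges. Such graphs satisfy \eqref{eq: identity} by \cite[Corollary~10]{CCGR19}. To our recollection, it has been asked on MathOverflow whether walk-regularity alone implies the clique--coclique bound. Proposition~\ref{prop: main} shows that it does not. If the number of eigenvalues is unrestricted, the violation can be nearly as large as it is for arbitrary graphs.

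\begin{proposition}
\label{prop: walk}
For every power of two $t\geq4$, there is a connected walk-regular graph $\G$ on $n=t\,2^t$ vertices with
\begin{equation}
\min\{\alpha(\G),\,\omega(\G)\}\geq2^{t-1}\geq\frac{n}{2\log n}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{proof: walk}.
\end{IEEEproof}

\section{Proofs}
\label{sec: proofs}

\subsection{Proof for Section~\ref{subsec: upper}}

\subsubsection{Proof of Proposition~\ref{prop: upper}}
\label{proof: upper}

The first inequality in \eqref{eq: upper} follows from \eqref{eq: sandwich}. We prove the second for every regular graph, connected or not, that has exactly three distinct restricted eigenvalues. This class contains the graphs in the proposition, it is closed under complementation, and it contains no complete or empty graph.

Let $\G$ be $d$-regular with restricted eigenvalues $\rho_1>\rho_2>\rho_3$, of multiplicities $m_1,m_2,m_3$. Put $r=-\rho_3\geq1$. By \eqref{eq: traces}--\eqref{eq: ratio},
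\begin{equation}
\label{eq: basic}
\Theta(\G)\leq\frac{nr}{d+r}, \qquad \Theta(\CG)\leq d+1, \qquad m_3\,r^2\leq d\,(n-d).
\end{equation}
The matrix $\J-\A+\rho_2\I$ has diagonal entries $1+\rho_2$, and it vanishes at all pairs of distinct vertices that are non-adjacent in $\CG$. It annihilates the restricted eigenspace of $\rho_2$, so its rank is at most $n-m_2$. By \eqref{eq: Haemers},
\begin{equation}
\label{eq: rank}
\Theta(\CG)\leq1+m_1+m_3 \qquad\text{if } \rho_2\neq-1.
\end{equation}

\emph{Case 1: $\rho_2\neq-1$ and $m_3\geq m_1$.}
By \eqref{eq: basic} and \eqref{eq: rank}, $\Theta(\CG)\leq3m_3\leq3nd/r^2$. Use this bound for one factor $\Theta(\CG)$, and the bound $d+1$ for the other. Since $r\geq1$,
\begin{equation}
\Theta(\G)^2\,\Theta(\CG)^2
\leq\frac{n^2r^2}{(d+r)^2}\cdot\frac{3nd}{r^2}\cdot(d+1)\leq3n^3.
\end{equation}

\emph{Case 2: $\rho_2=0$ and $m_1>m_3$.}
The restricted eigenvalues are the roots of a monic integer polynomial, so algebraic conjugates among them have equal multiplicities. The number $\rho_1$ is conjugate neither to $0$ nor, since $m_1\neq m_3$, to $\rho_3$. It is therefore an integer, and $\rho_1\geq1$. Now \eqref{eq: sandwich}, \eqref{eq: two-sided} and \eqref{eq: rank} give
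\[
\Theta(\CG)\leq\frac{2n\rho_1}{n-d}, \qquad \Theta(\CG)\leq2m_1.
\]
By \eqref{eq: traces} and \eqref{eq: basic}, $m_1\rho_1=m_3r-d\leq d(n-d)/r$. Multiplying the last two bounds thus yields $\Theta(\CG)^2\leq4nd/r$, and
\begin{equation}
\Theta(\G)^2\,\Theta(\CG)^2\leq n^3\,\frac{4dr}{(d+r)^2}\leq n^3.
\end{equation}

It remains to reduce to these cases. The middle restricted eigenvalues of $\G$ and $\CG$ sum to $-1$, and the claim is symmetric in $\G$ and $\CG$. We may therefore assume that $\rho_2\geq-\frac12$. If $m_3\geq m_1$, then Case~1 applies. If $m_1>m_3$ and $\rho_2=0$, then Case~2 applies.

Finally, let $m_1>m_3$ and $\rho_2\neq0$. The middle restricted eigenvalue of $\CG$ differs from $-1$, and its smallest and largest restricted eigenvalues have multiplicities $m_1$ and $m_3$, respectively. Hence Case~1 applies to $\CG$.

\subsection{Proofs for Section~\ref{subsec: construction}}

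\subsubsection{Proof of Proposition~\ref{prop: lift}}
\label{proof: lift}

Let $\mathbf{E}_c$ be the $\cT\times\cT$ matrix whose only nonzero entry is a~1 in position $(c,c)$. Let $u\neq v$ and $c=\kappa(u,v)$. By \eqref{eq: adjacency}, the block of the adjacency matrix between the cells of $u$ and $v$ has entries $\frac12\bigl(1-\Had_u(x,c)\,\Had_v(x',c)\bigr)$. Since column $0$ of both matrices consists of ones, this block equals
\[
\tfrac12\,\Had_u\,(\mathbf{E}_0-\mathbf{E}_c)\,\Had_v^{\mathrm T}.
\]
The diagonal blocks are zero. With the orthogonal matrix $\mathbf{Q}=\bigoplus_{v\in\cP}t^{-1/2}\,\Had_v$, the adjacency matrix of the lift is therefore
\[
\mathbf{Q}\,\Bigl(\tfrac t2\sum_{c\neq0}\A_c\otimes(\mathbf{E}_0-\mathbf{E}_c)\Bigr)\,\mathbf{Q}^{\mathrm T}.
\]
The middle factor is \eqref{eq: direct sum}, up to the order of the coordinates.

A vertex in the cell of $u$ has $t/2$ neighbors in the cell of $v$ if $\kappa(u,v)\neq0$, and it has none otherwise. Its degree is thus $t/2$ times the sum of row $u$ of $\B$, which proves the last assertion.

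\subsubsection{Proof of Proposition~\ref{prop: main}}
\label{proof: main}

By \eqref{eq: admissible}, we can write
\[
t=4s, \qquad q=4t\cdot2^w, \qquad j=q/t=4\cdot2^w,
\]
where $s\geq2$ is a power of~2, and $0\leq w\leq s-1$. Let $\cT=\F_s\times\F_2^2$, with the non-degenerate symmetric bilinear form
\[
\langle(a,e),(a',e')\rangle=\Tr(aa')+e\cdot e',
\]
where $\Tr\colon\F_s\to\F_2$ is the trace. Let $\Had$ be the Sylvester matrix \eqref{eq: Sylvester}. The $\F_2$-vector space $\cU=\cT\times\F_2^w$ has $q/4$ elements, and we identify it with an additive subgroup of $\F_q$.

\emph{Step 1: The coloring.}
Fix $\tau\in\F_s$ with $\Tr(\tau)=1$, and let $\epsilon_1,\epsilon_2$ be the standard basis of $\F_2^2$. For a nonzero $x=(a,e)\in\cT$, define
\[
\gamma(x)=
\begin{cases}
(\tau/a,\;0) & \text{if } a\neq0,\\
(0,\;\epsilon_{\ell(e)}) & \text{if } a=0.
\end{cases}
\]
Then
\begin{equation}
\label{eq: gamma}
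\langle x,\gamma(x)\rangle=1 \qquad\text{for all } x\neq0.
\end{equation}
The image $\Gamma$ of $\gamma$ consists of $s+1$ nonzero elements, and each of them has at most four preimages.

There are $3s-2\geq w$ nonzero elements of $\cT$ outside $\Gamma$. Choose distinct elements $c_1,\ldots,c_w$ among them, and put $\mathcal{C}=\Gamma\cup\{c_1,\ldots,c_w\}$. Then
\begin{equation}
\label{eq: size C}
|\mathcal{C}|=s+1+w\leq t/2.
\end{equation}
For a nonzero $(x,y)\in\cU$, let
\begin{equation}
\label{eq: pi}
\pi(x,y)=
\begin{cases}
\gamma(x) & \text{if } x\neq0,\\
c_{\ell(y)} & \text{if } x=0.
\end{cases}
\end{equation}
Each value is taken at most $4\cdot2^w=j$ times. Since $q=tj$, this map extends to a map $\pi\colon\F_q\to\cT$ that takes every value, including $0$, exactly $j$ times.

Let $\cP=\F_q^2$. For distinct $u,v\in\cP$, let $\kappa(u,v)=\pi(\mu)$ if the line through $u$ and $v$ has slope $\mu\in\F_q$, and let $\kappa(u,v)=0$ if that line is vertical.

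\emph{Step 2: The spectrum.}
For each of the $q+1$ directions $\mu$ of the plane, let $W_\mu$ be the space of real functions on $\cP$ that sum to zero and are constant on each line of direction $\mu$. It has dimension $q-1$. Two lines of different directions meet in exactly one point, so these spaces are mutually orthogonal. Together with the constant functions, they span $\mathbb{R}^{\cP}$, since $1+(q+1)(q-1)=q^2$.

Consider the graph that joins distinct points on a common line of direction $\mu$. Its adjacency matrix acts as $q-1$ on the constants and on $W_\mu$, and as $-1$ on every other $W_{\mu'}$. The union of these graphs over $h$ directions therefore has the eigenvalues
\[
h(q-1), \qquad q-h, \qquad -h,
\]
with multiplicities $1$, $h(q-1)$, and $(q+1-h)(q-1)$, respectively.

We have $h=j$ for each $\A_c$ with $c\neq0$, and $h=q-j$ for $\B$. Since $tj=q$, the summands of \eqref{eq: direct sum} have the following spectra.
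\begin{itemize}
\item The matrix $\frac t2\B$ has the simple eigenvalue $\frac12(t-1)q(q-1)$, the eigenvalue $\frac12q$ with multiplicity $(q-j)(q-1)$, and the eigenvalue $-\frac12(t-1)q$ with multiplicity $(j+1)(q-1)$.
\item Each of the $t-1$ matrices $-\frac t2\A_c$ has the simple eigenvalue $-\frac12q(q-1)$, the eigenvalue $-\frac12(t-1)q$ with multiplicity $j(q-1)$, and the eigenvalue $\frac12q$ with multiplicity $(q+1-j)(q-1)$.
\end{itemize}
Adding the multiplicities gives \eqref{eq: spectrum}, and the four eigenvalues are distinct because $q>t\geq8$. By Proposition~\ref{prop: lift}, every Hadamard lift of $\kappa$ is regular and has this spectrum. It is connected, since its largest eigenvalue is simple. Item~(a) thus holds for every choice of the matrices $\Had_v$.

\emph{Step 3: The labels of the clique.}
For $z=(x,y)\in\cU$, we define $\sigma_z\in\{\pm1\}^{\cT}$. First, set $\sigma_z(0)=1$ and
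\begin{equation}
\label{eq: sigma}
\sigma_z(c)=\Had(x,c)\quad(c\in\Gamma), \qquad
\sigma_z(c_i)=(-1)^{y_i}\,\Had(x,c_i)\quad(1\leq i\leq w).
\end{equation}
These entries satisfy
\begin{equation}
\label{eq: separation}
\sigma_z(c)\neq\sigma_{z'}(c) \qquad\text{for all distinct } z,z'\in\cU, \text{ where } c=\pi(z+z').
\end{equation}
To see this, let $z'=(x',y')$. If $x\neq x'$, then $c=\gamma(x+x')$, and $\sigma_z(c)\,\sigma_{z'}(c)=(-1)^{\langle x+x',c\rangle}=-1$ by \eqref{eq: gamma}. If $x=x'$, then $c=c_i$ with $y_i\neq y_i'$, and the claim follows from \eqref{eq: sigma}.

The remaining entries are chosen as follows. If $y=0$, let $\sigma_z$ be the entire row $\Had(x,\cdot)$, which agrees with \eqref{eq: sigma}. In particular, $\sigma_0$ consists of ones.

If $y\neq0$, choose the remaining entries so that exactly $t/2$ entries of $\sigma_z$ are negative. To check that this is possible, let $\nu$ be the number of negative entries on $\mathcal{C}$. Then $\nu\geq1$ by \eqref{eq: separation} with $z'=0$, and $\nu\leq t/2$ by \eqref{eq: size C}. The number of free entries is
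\[
t-1-|\mathcal{C}|\geq t/2-1\geq t/2-\nu\geq0,
\]
so $t/2-\nu$ of them can be made negative and the others positive.

Fix a nonzero $x_*\in\cT$. For $z=(x,y)$ with $y\neq0$, both $\sigma_z$ and $\Had(x_*,\cdot)$ have the entry $1$ at position $0$, and both have exactly $t/2$ negative entries. A permutation of the columns of $\Had$ that fixes column $0$ therefore gives a Hadamard matrix $\Had^{(z)}$ whose row $x_*$ is $\sigma_z$. Row $0$ of $\Had^{(z)}$ still consists of ones.

\emph{Step 4: The graph $\G_k$.}
Choose a set $\mathcal{Z}$ with $\cT\times\{0\}\subseteq\mathcal{Z}\subseteq\cU$ and $|\mathcal{Z}|=k$. For $z\in\mathcal{Z}$, viewed as an element of $\F_q$, let $p_z=(z,z^2)\in\cP$. Call the $k-t$ points $p_z$ with $z\notin\cT\times\{0\}$ \emph{special}.

Put $\Had_{p_z}=\Had^{(z)}$ at each special point, and $\Had_v=\Had$ at every other point of $\cP$. Let $\G_k$ be the resulting Hadamard lift of $\kappa$.

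\emph{Step 5: Proof of Item~(b).}
All the vertices of $\cP\times\{0\}$ have the all-ones label, so $\alpha(\G_k)\geq q^2$. By \eqref{eq: spectrum}, $d=(t-1)|\lambda_n|$, so \eqref{eq: ratio} gives $\theta(\G_k)\leq n/t=q^2$. Item~(b) follows from \eqref{eq: sandwich}.

\emph{Step 6: Proof of Item~(c).}
For each $z\in\mathcal{Z}$, the cell of $p_z$ contains a vertex with label $\sigma_z$. This vertex is $(p_z,x)$ if $z=(x,0)$, and it is $(p_z,x_*)$ otherwise. For $z\neq z'$, the line through $p_z$ and $p_{z'}$ has slope
\[
\frac{z^2-z'^2}{z-z'}=z+z',
\]
so $\kappa(p_z,p_{z'})=\pi(z+z')$. By \eqref{eq: adjacency} and \eqref{eq: separation}, these $k$ vertices are pairwise adjacent. Hence $\omega(\G_k)\geq k$.

On the other hand, the $k-t$ cells of the special points are independent sets. Every other vertex is labeled by one of the $t$ rows of $\Had$, so the remaining vertices split into $t$ independent sets. Hence $\chi(\G_k)\leq k$, and Item~(c) follows from \eqref{eq: sandwich}.

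\subsubsection{Proofs of Corollaries~\ref{cor: lower} and~\ref{cor: exponents}}
\label{proof: corollaries}

For a power of two $q\geq32$, let $t$ be the smallest power of~2 such that $t\geq8$ and $q\leq t\cdot2^{t/4+1}$, and put $n=tq^2$. If $t=8$, then $q\geq4t$ and $t<4\log n$. If $t\geq16$, then the minimality of $t$ gives $q>t\cdot2^{t/8}\geq4t$, and hence $n>2^{t/4}$. In both cases, $(t,q)$ is admissible and $t<4\log n$.

The value $q=32$ gives $n=2^{13}$. When $q$ is doubled, $t$ is either unchanged or doubled, so $n$ is multiplied by 4 or by 8. One of these orders therefore lies in $(N/8,N]$. By Proposition~\ref{prop: main} with $k=q/4$, each product in \eqref{eq: lower} equals
\[
\frac{q^3}{4}=\frac14\Bigl(\frac nt\Bigr)^{3/2}\geq\frac1{32}\Bigl(\frac n{\log n}\Bigr)^{3/2}.
\]
This proves Corollary~\ref{cor: lower}.

We turn to Corollary~\ref{cor: exponents}. A connected regular graph with at most three distinct eigenvalues is complete or strongly regular. Both products are then at most $n$, by \eqref{eq: chain} and \eqref{eq: identity}, and complete graphs attain this value. This settles $r=3$. The case $r=4$ follows from it, together with Proposition~\ref{prop: upper} and Corollary~\ref{cor: lower}. For $r\geq5$, use Example~\ref{ex: five} and the trivial upper bound $N^2$.

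\subsection{Proofs for Sections~\ref{subsec: spectral} and~\ref{subsec: walk}}

\subsubsection{Proof of Corollary~\ref{cor: spectral}}
\label{proof: spectral}

Substituting \eqref{eq: spectrum} into \eqref{eq: two-sided} gives
\[
1-\frac d{\lambda_n}=t, \qquad
\frac{n(1+\lambda_2)}{n-d+\lambda_2}=\frac{tq\,(q+2)}{(t+1)q+t}<q,
\]
where the inequality is equivalent to $t<q$. Item~(a) now follows from Proposition~\ref{prop: main}.

In a strong product, a Cartesian product of cliques is a clique, and a tuple of proper colorings of the factors is a proper coloring. Since $\omega(\G_k)=\chi(\G_k)=k$ and $\theta(\G_k)=n/t$, this gives Item~(b). The last assertion follows from $q=\sqrt{n/t}$ and $t<4\log n$.

\subsubsection{Proof of Proposition~\ref{prop: walk}}
\label{proof: walk}

Let $\cT=\F_2^{\log t}$ with the standard bilinear form, let $c_1,\ldots,c_{t-1}$ be its nonzero elements, and let $\Had$ be as in \eqref{eq: Sylvester}. Take $\cP=\F_2^{t-1}$ and $\kappa(u,v)=c_{\ell(u+v)}$. Let $\mathsf{X}$ be the Hadamard lift with $\Had_v=\Had$ for all $v$. Let $\mathsf{Y}$ be the lift in which $\Had_v$ is obtained from $\Had$ by multiplying each column $c_i$ by $(-1)^{v_i}$.

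For $u\neq v$, the vertices $(u,x)$ and $(v,x')$ are adjacent in $\mathsf{X}$ if and only if $\langle x+x',c_{\ell(u+v)}\rangle=1$. They are adjacent in $\mathsf{Y}$ if and only if this value is $0$. Both graphs are therefore Cayley graphs of the group $\cP\times\cT$. The set $\cP\times\{0\}$, of size $2^{t-1}$, is independent in $\mathsf{X}$ and is a clique in $\mathsf{Y}$.

By Proposition~\ref{prop: lift}, $\mathsf{X}$ and $\mathsf{Y}$ are cospectral. In a vertex-transitive graph, each diagonal entry of $\A^r$ equals $\tr(\A^r)$ divided by the order. The disjoint union of $\mathsf{X}$ and $\mathsf{Y}$ is hence walk-regular, and in particular regular.

Let $\G$ be the complement of this union. It is connected, it has $t\,2^t$ vertices, and it contains both a clique and a coclique of size $2^{t-1}$. If $\A$ is the adjacency matrix of the union, then by regularity each power of $\J-\I-\A$ is a polynomial in $\A$ plus a multiple of $\J$. Thus $\G$ is walk-regular. Finally, $t\leq\log n$, so $2^{t-1}=n/(2t)\geq n/(2\log n)$.

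\begin{thebibliography}{99}

\bibitem{CCGR19}
M.~K. de Carli Silva, G.~Coutinho, C.~Godsil, and D.~E. Roberson, ``Algebras, graphs and thetas,'' \emph{Electron. Notes Theor. Comput. Sci.}, vol.~346, 2019. arXiv:1910.06260.

\bibitem{vanDam95}
E.~R. van Dam, ``Regular graphs with four eigenvalues,'' \emph{Linear Algebra Appl.}, vol.~226--228, pp.~139--162, 1995.

\bibitem{vanDamGK26}
E.~R. van Dam, H.-J. Ge, and J.~H. Koolen, ``Co-edge-regular graphs with four eigenvalues and unbounded coherent rank,'' arXiv:2606.19981, 2026.

\bibitem{Delsarte73}
P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.

\bibitem{Dillon74}
J.~F. Dillon, \emph{Elementary Hadamard Difference Sets}, Ph.D. thesis, University of Maryland, 1974.

\bibitem{FDF02}
D.~G. Fon-Der-Flaass, ``New prolific constructions of strongly regular graphs,'' \emph{Adv. Geom.}, vol.~2, pp.~301--306, 2002.

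\bibitem{GeK25}
H.-J. Ge and J.~H. Koolen, ``On co-edge-regular graphs with 4 distinct eigenvalues,'' arXiv:2503.12025, 2025.

\bibitem{GodsilM82}
C.~D. Godsil and B.~D. McKay, ``Constructing cospectral graphs,'' \emph{Aequationes Math.}, vol.~25, pp.~257--268, 1982.

\bibitem{Haemers78}
W.~H. Haemers, ``An upper bound for the Shannon capacity of a graph,'' in \emph{Algebraic Methods in Graph Theory (Szeged, 1978)}, Colloq. Math. Soc. J\'{a}nos Bolyai, vol.~25, pp.~267--272.

\bibitem{Haemers79}
W.~H. Haemers, ``On some problems of Lov\'{a}sz concerning the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp.~231--232, 1979.

\bibitem{IhringerS25}
F.~Ihringer and R.~Simoens, ``Design switching on graphs,'' preprint, 2025.

\bibitem{Kodalen19}
B.~G. Kodalen, ``Linked systems of symmetric designs,'' \emph{Algebraic Combinatorics}, vol.~2, pp.~119--147, 2019.

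\bibitem{Lovasz79}
L.~Lov\'{a}sz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp.~1--7, 1979.

\bibitem{Muzychuk07}
M.~Muzychuk, ``A generalization of Wallis--Fon-Der-Flaass construction of strongly regular graphs,'' \emph{J. Algebraic Combin.}, vol.~25, pp.~169--187, 2007.

\bibitem{Sason23}
I.~Sason, ``Observations on the Lov\'{a}sz $\theta$-function, graph capacity, eigenvalues, and strong products,'' \emph{Entropy}, vol.~25, no.~1, paper~104, 2023. arXiv:2301.02820.

\bibitem{Sason24}
I.~Sason, ``Observations on graph invariants with the Lov\'{a}sz $\vartheta$-function,'' \emph{AIMS Mathematics}, vol.~9, no.~6, pp.~15385--15468, 2024.

\bibitem{Sason26}
I.~Sason, ``Connected irregular cospectral graphs with distinct Lov\'{a}sz numbers,'' arXiv:2609.10884, 2026.

\bibitem{Shannon56}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

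\bibitem{Wallis71}
W.~D. Wallis, ``Construction of strongly regular graphs using affine designs,'' \emph{Bull. Austral. Math. Soc.}, vol.~4, pp.~41--49, 1971.

\bibitem{WocjanB05}
P.~Wocjan and T.~Beth, ``New construction of mutually unbiased bases in square dimensions,'' \emph{Quantum Inf. Comput.}, vol.~5, pp.~93--101, 2005.

\end{thebibliography}

\end{document}
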